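# Mixing-time settling of a sign-based average observer for battery energy storage systems on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed power allocation in a battery energy storage system (BESS) requires every unit to estimate the average unit state. This paper considers observers with output $\hat x=x+Lq$, where $L$ is the Laplacian of a fixed connected undirected graph, and asks how fast the internal state $q$ must move for the estimate to be exact at a prespecified time $t_b$. If the initial estimates differ by at most $\delta$ and the derivatives of the unit states by at most $D$, the optimal worst-case rate is $t_{\rm mix}(\delta/t_b+D)$ up to absolute constants, where $t_{\rm mix}$ is the mixing time of the graph. On every such graph this order is attained by the known constant-gain sign observer, whose standard analysis requires $\sqrt N/\lambda_2$ in place of $t_{\rm mix}$. For a fixed operating mode and deadlines below an explicit bound, the resulting controller keeps all unit powers bounded and tracks the demand exactly from $t_b$ until the storage is empty or full.

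## I. Introduction

A BESS in a microgrid has to deliver a requested total power while balancing the state of charge (SoC) of its units. The allocation law of [2] serves both purposes by loading each unit in proportion to the energy that it can still deliver or absorb. The law involves two global quantities, the average desired power and the average unit state. Distributed implementations replace them by the outputs of asymptotic, finite-time or privacy-preserving observers [3], [4].

Yang, Liang, Wang and Liu [1] proposed observers that become exact at a time $t_b$ chosen by the user. Their estimate of the average state is $\hat x=x+Lq$. The internal state $q$ is driven by a sign term and by a linear term whose gain diverges at $t_b$. This output structure is attractive because the estimates have the correct sum for every $q(0)$. The diverging gain makes the settling time independent of the initial state.

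Battery states, however, lie in a known interval. A large enough sign term would therefore meet the deadline on its own. This raises two questions. How fast must any observer with this output move its internal state in order to meet a deadline? And can the diverging term, or any other feedback, do substantially better than the sign term alone?

Existing analyses do not answer these questions. Exact average tracking by discontinuous feedback was obtained in [5]. The two-hop sign observer studied here goes back, to our knowledge, to George, Freeman and Lynch [6]; see also [7], [8]. The Euclidean Lyapunov argument used for such observers, as in [1], leads to gains proportional to $\sqrt N/\lambda_2$, where $N$ is the number of units and $\lambda_2$ is the algebraic connectivity. Later work treats higher-order protocols with nonlinearities on the edges [9], [10].

For constant inputs, the sign observer is the gradient flow of $\|L\hat x\|_1$. The general theory of such flows bounds the settling time from above through a coercivity constant [11] and from below by a dual norm [12]. In the worst case these two bounds differ by a factor of order $\sqrt N$ even on a star. Comparison of solutions is also unavailable, because the flow contains two nested Laplacians and does not preserve order.

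This paper answers both questions on every fixed connected undirected graph. Let $\tau$ be the graph parameter in (2), which equals the mixing time up to absolute constants. Let $\delta$ and $D$ bound the spreads of the initial estimates and of the input derivatives. The contributions are as follows.

1. Every observer with output $x+Lq$, even a centralized one, needs a worst-case rate of at least $\beta_*=\frac\tau2(\delta/t_b+D)$.
2. The sign observer meets the deadline with gain $K_N\beta_*$, where $K_N=\min\{2+\frac12\ln(N/2),\,2^{19}\}$. It is therefore optimal in this class up to a factor independent of the graph and of its size.
3. In a fixed operating mode, and for deadlines below an explicit bound, the allocation law with this observer is well posed and has explicitly bounded powers.

The main difficulty is the size-independent bound in item 2. Its proof rests on a maximum principle for the largest *future rise* of each estimate.

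Section II introduces the graph quantities and the model. Section III proves the results. Section IV gives examples, and Section V concludes.

## II. Preliminaries and system description

### A. Preliminaries

The units $1,\dots,N$, with $N\ge2$, communicate over a connected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian is given by $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. The smallest positive eigenvalue of $L$ is $\lambda_2$, and its pseudoinverse is $L^\dagger$. Note that $(Lf)_i\ge0$ if $f$ is maximal at $i$, and $(Lf)_i\le0$ if $f$ is minimal at $i$. Inequalities between vectors are componentwise.

For $f,g\in\mathbb R^N$, write
$$\bar f=\frac1N\sum_if_i,\qquad \operatorname{osc}f=\max_if_i-\min_if_i,$$
$$\langle f,g\rangle=\frac1N\sum_if_ig_i,\qquad |f|_1=\frac1N\sum_i|f_i|,\qquad |f|_2=\langle f,f\rangle^{1/2}.$$
If $\bar f=0$, then $|f_i|\le\operatorname{osc}f$ and
$$2|f|_2\le\operatorname{osc}f\le\sqrt{2N}\,|f|_2,\qquad \langle f,g\rangle\le\tfrac12|f|_1\operatorname{osc}g.\tag{1}$$

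Define
$$\tau=\max_{\operatorname{osc}f\le1}\operatorname{osc}(L^\dagger f)=\frac12\max_{i,j}\sum_k|L^\dagger_{ik}-L^\dagger_{jk}|.\tag{2}$$
Let $t_{\rm mix}$ be the first time at which any two rows of $\exp(-tL)$ are within total variation distance $\exp(-1)$. The matrix
$$L^\dagger=\int_0^\infty\Big(\exp(-tL)-\frac1N\mathbf 1\mathbf 1^T\Big)dt$$
is the fundamental matrix of the reversible Markov chain generated by $-L$. By a theorem of Aldous [14], [15, Theorem 4.6], there are absolute constants $c,C>0$ such that
$$c\,t_{\rm mix}\le\tau\le C\,t_{\rm mix}.\tag{3}$$
This fact is used only to interpret $\tau$.

Put $c_N=1+\frac12\ln(N/2)$. Then
$$1/\lambda_2\le\tau\le c_N/\lambda_2.\tag{4}$$
The first inequality follows by testing (2) with an eigenvector. The second follows by integrating $\operatorname{osc}(\exp(-tL)f)\le\min\{1,\sqrt{N/2}\exp(-\lambda_2t)\}\operatorname{osc}f$.

For every nonempty set $S$ of units there is a vector $h^S$ such that
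$$(Lh^S)_i=1\quad(i\notin S),\qquad 0\le h^S_j\le\tau N/|S|\quad\text{for all }j.\tag{5}$$
Indeed, $f=\mathbf 1-(N/|S|)\mathbf 1_S$ has mean zero and $\operatorname{osc}f\le N/|S|$, so one can take $L^\dagger f$ minus its smallest entry. This is a form of the familiar link between mixing and the hitting times of large sets [14], [16].

### B. System description

The model is that of [1]. Unit $i$ has SoC $s_i$, capacity $C_i$, constant voltage $V_i$ and output power $p_i$, with $\dot s_i=-p_i/(C_iV_i)$. Its state is
$$x_i=\begin{cases}C_iV_is_i&\text{in discharging mode},\\ C_iV_i(1-s_i)&\text{in charging mode}.\end{cases}$$
Let $p^*$ be the total desired power, and put $p_a=p^*/N$ and $x_a=\bar x$. Given estimates $\hat p_i$ of $p_a$ and $\hat x_i$ of $x_a$, the allocation law is
$$p_i=\frac{x_i}{\hat x_i}\,\hat p_i.\tag{6}$$

**Assumption 1.** The communication graph is fixed, undirected and connected.

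Assumption 1 is in force throughout Section III. The next two assumptions are needed only for Theorem 2.

**Assumption 2.** There are constants $0<a_1<a_2$ with $a_1\le x_i(0)\le a_2$ for all $i$.

**Assumption 3.** The operating mode is fixed, with $p^*\ge0$ when discharging and $p^*\le0$ when charging. The demand is Lipschitz, with $|p^*|\le\bar P$ and $|\dot p^*|\le\epsilon$. At least one unit knows $p_a$. We set $b_i=1$ for such units and $b_i=0$ for the others.

The state observers considered here have the output
$$\hat x=x+Lq,\tag{7}$$
where $q$ is absolutely continuous. Their *rate* on $[0,t_b]$ is $\operatorname{ess\,sup}_t\max_i|\dot q_i(t)|$. With $\xi=L\hat x$, the observer of [1] is, for $t<t_b$,
$$\dot q_i=-\beta\operatorname{sign}(\xi_i)-\frac{k}{t_b-t}\,\xi_i,\qquad k>0.\tag{8}$$

Fix $\delta>0$, $D\ge0$ and $t_b>0$. A Lipschitz signal $x$ and an initial value $q(0)$ are called *admissible* if
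$$\operatorname{osc}\hat x(0)\le\delta,\qquad \operatorname{osc}\dot x(t)\le D\quad\text{for almost every }t\in[0,t_b].$$

**Problem 1.** Determine, up to an absolute constant, the least rate with which an observer of the form (7) can achieve $\hat x(t_b)=x_a(t_b)\mathbf 1$ for all admissible data. Find a distributed observer that attains it.

## III. Power control based on a constant-gain observer

We begin with the obstruction. Put
$$\beta_*=\frac\tau2\Big(\frac\delta{t_b}+D\Big).\tag{9}$$
The next lemma adapts the dual-norm bound on extinction times [12].

**Lemma 1.** There are admissible data for which every $q$ that achieves $\hat x(t_b)=x_a(t_b)\mathbf 1$ has rate at least $\beta_*$.

*Proof.* Let $f$ attain the maximum in (2). Take $q(0)=0$ and $x(t)=c\mathbf 1+(\delta+Dt)f$, where $c$ is any constant. Exactness at $t_b$ means that $Lq(t_b)=-(\delta+Dt_b)(f-\bar f\mathbf 1)$. Hence $\operatorname{osc}q(t_b)=\tau(\delta+Dt_b)=2\beta_*t_b$, and some $|q_i(t_b)|$ is at least $\beta_*t_b$. ∎

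Now delete the linear term from (8). This leaves the sign observer
$$\dot q=-\beta\sigma,\qquad \sigma_i\in\operatorname{Sgn}(\xi_i),\tag{10}$$
where $\operatorname{Sgn}(0)=[-1,1]$ and $\operatorname{Sgn}(z)=\{z/|z|\}$ otherwise. Its rate is at most $\beta$. A solution is an absolutely continuous function satisfying (10) almost everywhere. Solutions exist because the right-hand side is bounded, convex-valued and upper semicontinuous. All statements below hold for every solution.

The basic observation is that $\sigma_i=1$ is a largest entry of $\sigma$, and $\sigma_i=-1$ a smallest one. Consequently,
$$\xi_i>0\ \Rightarrow\ (L\sigma)_i\ge0,\qquad \xi_i<0\ \Rightarrow\ (L\sigma)_i\le0.\tag{11}$$

**Lemma 2.** Under (7) and (10), almost everywhere,
$$\frac d{dt}\max_i\hat x_i\le\max_i\dot x_i,\qquad \frac d{dt}\min_i\hat x_i\ge\min_i\dot x_i.$$

*Proof.* The function $M=\max_i\hat x_i$ is Lipschitz. At almost every time, $\dot M=\dot{\hat x}_i=\dot x_i-\beta(L\sigma)_i$ for every maximizing index $i$. If $\hat x$ is not a constant vector, some maximizing index has a neighbor with a smaller estimate. At that index $\xi_i>0$, and (11) applies. If $\hat x$ is constant, averaging over $i$ gives $\dot M=\dot x_a$. The minimum is treated in the same way. ∎

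**Normalization.** Let $e=\hat x-x_a\mathbf 1$ and $d=\dot x-\dot x_a\mathbf 1$. Both have mean zero. Replace $L$ by $\tau L$ and $t$ by $\beta t/\tau$ in the equation for $e$. Then $t_b$ becomes $\beta t_b/\tau$, $D$ becomes $\tau D/\beta$, and
$$\dot e=-L\sigma+d,\qquad \sigma_i\in\operatorname{Sgn}(\xi_i),\qquad \xi=Le,\qquad \tau=1.\tag{12}$$
Lemmas 3–5 are stated in these units. We have $\operatorname{osc}d\le D$ and $|d_i|\le D$, and Lemma 2 gives
$$\operatorname{osc}e(t)\le\delta+Dt,\qquad \min_je_j(0)-Dt\le e_i(t)\le\max_je_j(0)+Dt.\tag{13}$$

We first record what energy estimates yield. Combining them with a bound on the range is a device known from the total variation flow; see [11, Remark 2.5].

**Lemma 3.** Solutions of (12) with admissible data have the following properties.

(a) The norm $|e|_2$ is nonincreasing on every interval on which $\operatorname{osc}d\le2$.

(b) If $(1+c_N)(\delta/t_b+D)\le2$, then $e(t_b)=0$.

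(c) If $D\le1$ and $T=t_b/2$, there is $t_1\in[0,T]$ such that
$$\int_{t_1}^{t_1+T}|\dot e|_1\,dt\le\delta+DT.$$

*Proof.* Put $J=|\xi|_1$. By (1) and (2), $\langle e,d\rangle=\langle\xi,L^\dagger d\rangle\le\frac12J\operatorname{osc}d$. Since $\langle e,L\sigma\rangle=J$,
$$\frac d{dt}|e|_2^2\le-(2-\operatorname{osc}d)\,J.\tag{14}$$
This proves (a).

For (b), note that $D<2$ and that $|e|_2^2=\langle\xi,L^\dagger e\rangle\le\frac12J\operatorname{osc}e$. Put $y=\sqrt{2N}|e|_2$ and $\Delta=\delta+Dt_b$. By (1) and (13), $\operatorname{osc}e\le\min\{\Delta,y\}$ on $[0,t_b]$. As long as $y>0$, (14) therefore gives
$$\dot y\le-(2-D)\max\{y/\Delta,1\},\qquad y(0)\le\sqrt{N/2}\,\Delta.$$
Thus $y$ vanishes by the time $c_N\Delta/(2-D)$, which is at most $t_b$.

For (c), (14) gives $\int_0^TJ\,dt\le|e(0)|_2^2\le\delta^2/4$. Choose $t_1\in[0,T]$ with $J(t_1)\le\delta^2/(4T)$. Since $\dot\xi_i=0$ almost everywhere on $\{\xi_i=0\}$, we have almost everywhere
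$$\dot J=\langle\sigma,L\dot e\rangle=\langle d-\dot e,\dot e\rangle\le\tfrac12|d|_2^2-\tfrac12|\dot e|_2^2.$$
Hence $\int_{t_1}^{t_1+T}|\dot e|_2^2\,dt\le\delta^2/(2T)+D^2T/4$. The claim follows from $|\dot e|_1\le|\dot e|_2$ and the Cauchy–Schwarz inequality. ∎

The logarithm in (b) arises because the energy barely registers errors carried by a small fraction of the units. Part (c) says that a typical unit moves slowly. To pass from typical units to all units, fix $t_*\in(0,t_b]$ and define, for $0\le t\le t_*$, the *future rise*
$$R_i(t)=\max_{t\le t'\le t''\le t_*}\big[e_i(t'')-e_i(t')+D(2t_*-t'-t'')\big].\tag{15}$$
Each $R_i$ is continuous and nonincreasing. The definition gives
$$2D(t_*-t)\le R_i(t)\le\int_t^{t_*}|\dot e_i|\,ds+2D(t_*-t),\tag{16}$$
and (13) gives
$$R_i(t)\le\delta+2Dt_*.\tag{17}$$

**Lemma 4.** If $\xi_i(t)\ge0$, then $(LR(t))_i\le0$.

*Proof.* Among the maximizing pairs in (15), choose one for which $t'+t''$ is smallest.

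If $t'=t''$, then $R_i(t)=2D(t_*-t')\le R_j(t)$ for all $j$, by (16). So $R(t)$ is minimal at $i$, and the claim follows.

Now let $t'<t''$. If $\xi_i(t'')>0$, then (11) gives $\dot e_i\le D$ near $t''$. Decreasing $t''$ slightly would not decrease the bracket in (15), contrary to the choice of the pair. Hence $\xi_i(t'')\le0$.

If $\xi_i(t')<0$, then $t'>t$ by hypothesis, and (11) gives $\dot e_i\ge-D$ near $t'$. Decreasing $t'$ slightly leads to the same contradiction. Hence $\xi_i(t')\ge0$.

The vector $f=e(t'')-e(t')+D(2t_*-t'-t'')\mathbf 1$ satisfies $f\le R(t)$, with equality at $i$. Thus $R(t)-f$ is minimal at $i$, and
$$(LR(t))_i\le(Lf)_i=\xi_i(t'')-\xi_i(t')\le0.\qquad∎$$

The next lemma is the key step. It shows that a small future rise stays small, relative to the remaining time, at every scale down to $t_*$.

**Lemma 5.** Let $0<r_0\le t_*$, and suppose that
$$\max_iR_i(t_*-r_0)<2^{-9}r_0.\tag{18}$$
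Suppose also that, for every $r\in(0,r_0]$,
$$\int_{t_*-r}^{t_*}(1+\bar\sigma)\,dt\ge\frac r2,\qquad \bar R(t_*-r)<2^{-14}r.\tag{19}$$
Then $e(t_*)=0$.

*Proof.* Consider any $r\in(0,r_0]$ such that
$$\max_iR_i(t_*-r)<\rho:=2^{-9}r.\tag{20}$$
We show that (20) also holds with $r/8$ in place of $r$. Put $a=t_*-r$, $b=t_*-r/8$, and
$$W_i(t)=\int_t^b(1+\sigma_i)\,ds,\qquad a\le t\le b.$$
Then $0\le W_i\le2r$ and $W(b)=0$. By (12), (15) and the monotonicity of $R_i$,
$$-(LW(t))_i=e_i(b)-e_i(t)-\int_t^bd_i\,ds\le R_i(t)<\rho.\tag{21}$$

*Step 1: a lower bound for $W(a)$.* By (19), $\bar W(a)\ge r/2-2(r/8)=r/4$. Since $W_i\le2r$, the set $S=\{i:W_i(a)\ge r/8\}$ has at least $N/16$ elements. By (5) and (21), the vector $W(a)+\rho h^S$ has a strictly positive Laplacian outside $S$. Its minimum is therefore attained in $S$ and is at least $r/8$. As $h^S_i\le16$,
$$W_i(a)\ge r/8-16\rho\ge r/16\qquad\text{for all }i.\tag{22}$$

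*Step 2: an upper bound for $R(b)$.* Since $R\ge0$, (19) shows that the set $B=\{i:R_i(a)<2^{-13}r\}$ has at least $N/2$ elements. Hence $0\le h^B_i\le2$. Define
$$Z(t)=R(t)-\tfrac1{32}\big(W(t)+\rho h^B\big).$$
Let $(i,t)$ maximize $Z_i(t)$ over all units and all $t\in[a,b]$, with $t$ as small as possible.

Suppose that $i\notin B$ and $t>a$. From $(LZ(t))_i\ge0$, (5) and (21),
$$(LR(t))_i\ge\tfrac1{32}\big((LW(t))_i+\rho\big)>0.$$
By Lemma 4, $\xi_i(t)<0$. Thus $\sigma_i=-1$ near $t$, and $W_i$ is constant there. Since $R_i$ is nonincreasing, $Z_i$ is at least as large at slightly earlier times. This contradicts the choice of $t$.

Two cases remain. If $t=a$, then (20) and (22) give $Z_i(t)<\rho-r/512=0$. If $i\in B$, then $Z_i(t)\le R_i(a)<2^{-13}r$. In both cases the maximum of $Z$ is less than $2^{-13}r$. Evaluating $Z$ at $b$, where $W$ vanishes, yields
$$\max_jR_j(b)<2^{-13}r+\rho/16=2^{-9}(r/8).$$
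This is (20) for $r/8$.

*Step 3: conclusion.* By (18) and induction, (20) and (22) hold for $r=8^{-n}r_0$ and all $n\ge0$. Suppose that $e(t_*)\ne0$. Then $\xi(t_*)$ is nonzero and has mean zero, so $\xi_i(t_*)<0$ for some $i$. Hence $\sigma_i=-1$ just before $t_*$, and $W_i(a)=0$ for large $n$. This contradicts (22). ∎

We can now solve Problem 1. The statement is in the original units.

**Theorem 1.** Let Assumption 1 hold, let $\beta_*$ be given by (9), and put
$$K_N=\min\{2+\tfrac12\ln(N/2),\ 2^{19}\}.$$

(a) No observer of the form (7) with rate less than $\beta_*$ is exact at $t_b$ for all admissible data.

(b) If $\beta\ge K_N\beta_*$, the sign observer (7), (10) satisfies $\hat x(t_b)=x_a(t_b)\mathbf 1$ for all admissible data. It remains exact afterwards for as long as $\operatorname{osc}\dot x\le2\beta/\tau$.

In particular, for constant $x$ and $\operatorname{osc}\hat x(0)\le\delta$, the worst-case settling time of (10) lies between $\tau\delta/(2\beta)$ and $K_N\tau\delta/(2\beta)$. It equals $t_{\rm mix}\delta/\beta$ up to absolute constants.

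*Proof.* Part (a) is Lemma 1. For (b), pass to the units of (12), in which the gain condition reads $K_N(\delta/t_b+D)\le2$. By Lemma 3(a), it suffices to find one time $t_*\le t_b$ with $e(t_*)=0$. If $K_N=1+c_N$, Lemma 3(b) provides it. We may therefore assume that
$$\delta/t_b+D\le2^{-18}.\tag{23}$$

Take $T=t_b/2$ and $t_1$ from Lemma 3(c). Then
$$\int_{t_1}^{t_1+T}|\dot e|_1\,dt\le2^{-17}T.$$
Equation (12) and the bounds (13) are invariant under $(e,\sigma,d)\mapsto(-e,-\sigma,-d)$. We may thus also assume that $\int_{t_1}^{t_1+T}\bar\sigma\,dt\ge0$.

As in Riesz's rising sun lemma, let $t_*$ maximize
$$G(t)=\int_{t_1}^t\Big(\frac12+\bar\sigma-2^{15}|\dot e|_1\Big)ds$$
on $[t_1,t_1+T]$. We have $G(t_1+T)\ge T/4$ and $\dot G\le3/2$, so $r_0:=t_*-t_1\ge T/6$.

For $0<r\le r_0$, the inequality $G(t_*)\ge G(t_*-r)$ gives
$$2r\ge\int_{t_*-r}^{t_*}(1+\bar\sigma)\,dt\ge\frac r2+2^{15}\int_{t_*-r}^{t_*}|\dot e|_1\,dt.$$
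This contains the first condition in (19). Together with (16) and (23), it also gives the second:
$$\bar R(t_*-r)\le\tfrac32\,2^{-15}r+2^{-17}r<2^{-14}r.$$
Finally, (17) and (23) give
$$\max_iR_i(t_1)\le\delta+2Dt_b\le2^{-16}T<2^{-9}r_0,$$
which is (18). By Lemma 5, $e(t_*)=0$.

The last assertion follows from (a), (b) and (3) with $D=0$. ∎

To close the loop, we estimate $p_a$ by the sliding-mode observer of Cao, Ren and Meng [17]. It is the power observer of [1] without its linear term:
$$\dot{\hat p}_i\in-\alpha\operatorname{Sgn}(v_i),\qquad v_i=(L\hat p)_i+b_i(\hat p_i-p_a).\tag{24}$$
The law (6) divides by $\hat x_i$, so positivity of the estimates and a bound on $\dot x$ have to be proved.

**Theorem 2.** Let Assumptions 1–3 hold, and let $0<t_b\le 3Na_1^2/(8a_2\bar P)$. Take $q(0)=0$, $\hat p(0)=0$ and
$$\delta=a_2-a_1,\qquad D=\frac{2a_2\bar P}{Na_1},\qquad \alpha\ge\frac1N\Big(\frac{\bar P}{t_b}+\epsilon\Big),\qquad\beta\ge K_N\beta_*.$$
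Then every solution of the closed loop (6), (7), (10), (24) continues up to the time $t_e\in(t_b,\infty]$ at which $x_a$ reaches zero. On $[0,t_e)$, we have $\hat x_i>0$ and $|p_i|\le D$. On $[t_b,t_e)$, both observers are exact, and
$$\sum_ip_i(t)=p^*(t),\qquad s_i(t)-s_j(t)=\frac{x_a(t)}{x_a(t_b)}\big(s_i(t_b)-s_j(t_b)\big).\tag{25}$$

*Proof.* We treat discharging. For charging, change the signs of $p_i$, $\hat p_i$ and $p^*$, and replace $s_i$ by $1-s_i$.

Suppose that $\max_i\hat p_i>p_a$. Then some maximizing index has $v_i>0$: take one with a smaller neighbor or, if $\hat p$ is constant, one with $b_i=1$. As in Lemma 2, $\max_i\hat p_i$ has derivative $-\alpha$ at almost all such times. Likewise, $\min_i\hat p_i$ has derivative $\alpha$ while it is below $p_a$. It follows that $0\le\hat p_i\le\bar P/N$. It also follows that $\max_i|\hat p_i-p_a|$ decreases at a rate of at least $\alpha-\epsilon/N$ until it vanishes. Thus $\hat p=p_a\mathbf 1$ from $t_b$ on.

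Let $m=\min_i\hat x_i$. While $m>0$, the equation $\dot x_i=-x_i\hat p_i/\hat x_i$ keeps $x_i$ in $(0,a_2]$. Lemma 2 gives $\dot m\ge-a_2\bar P/(Nm)$, so
$$m(t)^2\ge a_1^2-2a_2\bar Pt/N\ge a_1^2/4\qquad(t\le t_b).$$
The solution therefore exists on $[0,t_b]$, with $0\le p_i\le D$. Its signal $x$ is admissible, and Theorem 1 gives $\hat x(t_b)=x_a(t_b)\mathbf 1$.

Suppose that the state observer is exact on $[t_b,t]$ and that $x_a(t)>0$. On this interval $\dot x_i/x_i=-p_a/x_a$ for all $i$. The ratios $x_i/x_a$ are therefore constant and at most $2a_2/a_1$, which gives $0\le p_i\le D$ and (25). By continuity, $\operatorname{osc}\dot x\le2D$ slightly beyond $t$. Since $K_N\ge2$, we have $2D\le2\beta/\tau$, so exactness persists by Theorem 1(b). It thus extends to all of $[t_b,t_e)$. ∎

**Remark 1.** The Euclidean argument uses $|Le|_1\ge\lambda_2|e|_2/\sqrt N$ and $\langle e,d\rangle\le D|e|_2/2$. It guarantees the deadline if
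$$\beta\ge\frac{\sqrt N}{2\lambda_2}\Big(\frac\delta{t_b}+D\Big).\tag{26}$$
By (4), Theorem 1 improves the order of this requirement by a factor between $\sqrt N/\ln N$ and $\sqrt N$. By Theorem 1(a), no further improvement in order is possible on any graph. The constant $2^{19}$ has not been optimized and serves only to establish the exact order. For design, the logarithmic value of $K_N$ is the relevant one, and for small $N$ the bound (26) can be smaller still.

**Remark 2.** The same calculation gives the sharp sign gain for the observer of [1], whose linear gain is constant after $t_b$. For signals with $\operatorname{osc}\dot x\le D$, that observer is always exact on $[t_b,\infty)$ if and only if $\beta\ge\tau D/2$. Under this condition, the proof of (14) gives
$$\frac d{dt}|e|_2^2\le-\frac{2k\lambda_2^2}{t_b-t}|e|_2^2$$
before $t_b$, and $|e|_2$ is nonincreasing afterwards. Conversely, the linear term vanishes during exact tracking, so $|\dot q_i|\le\beta$. The signal of Lemma 1 then requires $\tau D=\operatorname{osc}\dot q\le2\beta$.

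**Remark 3.** Unlike (8), the observer (10) needs a bound $\delta$ on the initial spread. By Lemma 1, so does every observer of the form (7) with a uniformly bounded rate. For batteries started with $q(0)=0$, the capacities supply such a bound.

**Remark 4.** For constant $x$, Lemma 2 keeps the estimates of (10) within their initial range. The linear term of (8), acting alone, generates $\exp(-tL^2)$ up to a change of time. On an unweighted connected graph, that semigroup has the same property only if the graph is complete [13, Proposition 2.3].

## IV. Examples

The following examples are analytical and involve no simulation.

**Example 1 (comparison of rates).** Consider unit weights and $D=0$.

- On the complete graph, $L^\dagger f=(f-\bar f\mathbf 1)/N$, so $\tau=1/N$.
- On a star with $N\ge3$, the value of $L^\dagger f$ at leaf $i$ exceeds its value at the center by $f_i-\bar f$. Hence $\tau=1$.
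- On a ring, the second differences of $L^\dagger f$ are at most $\operatorname{osc}f$ in absolute value. Together with (4), this shows that $\tau$ has order $N^2$.

The boundedness proof in [1] uses $k\lambda_2^2>2$. Suppose that a unit of maximal degree $d_{\max}$ starts with an estimate $\delta$ above all the others. With that tuning, the initial rate of (8) exceeds $2d_{\max}\delta/(\lambda_2^2t_b)$. The table lists the resulting orders as multiples of $\delta/t_b$.

| Graph | Optimal rate, attained by (10) | Gain required by (26) | Initial rate of (8) with $k\lambda_2^2>2$, at least |
|---|---|---|---|
| Complete | $N^{-1}$ | $N^{-1/2}$ | $N^{-1}$ |
| Star | $1$ | $N^{1/2}$ | $N$ |
| Ring | $N^2$ | $N^{5/2}$ | $N^4$ |

For a star with $1000$ units, Theorem 1 requires about $5.1\beta_*$, whereas (26) requires about $31.6\beta_*$. Using the best coercivity constant, as in [11, Theorem 2.2], does not remove the factor $\sqrt N$. Indeed, the difference $f$ of the indicators of two leaves satisfies $|Lf|_1=\sqrt{2/N}\,|f|_2$.

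**Example 2 (order is not preserved).** Take the path $1$–$2$–$3$, constant $x$ and $\beta=1$. At $\hat x=(0,1,0)$ we have $\sigma=(-1,1,-1)$, so $\dot{\hat x}_1=2$. At the larger vector $\hat x=(0,1,3)$ we have $\sigma=(-1,-1,1)$, so $\dot{\hat x}_1=0$. The order of the two solutions is lost immediately. This is why Lemma 4 compares one solution with itself at two times.

**Example 3 (symmetry cannot be dropped).** Take the directed ring on four units, with $(Lf)_i=f_i-f_{i+1}$, which is strongly connected and weight-balanced. For constant $x$ and $\beta=1$,
$$\hat x(t)=(1,\ 1-2t,\ 0,\ 2t),\qquad\sigma=(1,1,-1,-1)$$
solves the observer equations on $[0,\frac12]$. Since $\hat x(\frac12)$ is a cyclic shift of $\hat x(0)$, this solution continues periodically and never settles. Changing $\beta$ only changes the period.

## V. Conclusions

For observers with output $x+Lq$ on a fixed connected undirected graph, the least worst-case rate that gives an exact average at time $t_b$ has order $t_{\rm mix}(\delta/t_b+D)$. The constant-gain sign observer attains this order. Once the initial spread is bounded, diverging gains can therefore reduce the worst-case rate by at most an absolute factor. Under the conditions of Theorem 2, the sign observer also gives a well-posed allocation law with bounded powers and exact demand tracking. The best absolute constant in Theorem 1 and a characterization of the directed graphs on which the sign observer settles remain open.
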